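# Two Opposite Boundary Searches Find the Normed Distance Outside the Convex Hull of the Medial Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normed distance from a nominal design to a constraint boundary is the value of a nonconvex problem. Hassan (2003) showed that a boundary search solves it when the constraint is locally convex and quadratic and the start is near the solution. Here the same search is shown to reach the global solution from a whole hemisphere of starting directions, for regions that need be neither quadratic nor convex. The region must satisfy a uniform exterior ball condition, and the step must be below an explicit threshold or be halved adaptively. The nominal design must lie outside a *core*, a closed convex set containing the centres of inscribed balls that cover the boundary. For a compact region that is the closure of its interior, the closed convex hull of the medial axis is a core. One of any two opposite starts then converges linearly, with a dimension-free bound, however many local minimizers there are. For convex regions the hemisphere, the step range and the asymptotic factor are best possible. At depth $\Delta\le\varepsilon/8$ inside a core of a compact region, the worst-case cost of a small error $\varepsilon$ is $\exp\Theta(n\Delta^2/\varepsilon^2)$ evaluations and line searches, up to polynomial factors.

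**Keywords:** normed distance, design centering, boundary search, global optimization, medial axis

## 1. Introduction

A circuit design is robust when its nominal parameters are far from every specification boundary, in a norm determined by the manufacturing variations. These normed, or worst-case, distances underlie several design centering methods (Brayton et al., 1980; Antreich et al., 1994). Each is the minimum of a nonconvex problem, even when the constraint is convex. A search that stops at a merely local minimizer overstates the safety margin.

Building on Abdel-Malek et al. (1997), Hassan (2003) computed the distance by alternating a step along the normal with a line search back to the boundary. His main result, Proposition 4.1 of that paper, gives convergence from an unspecified neighborhood of a fixed point. It requires the constraint to be quadratic there, with a positive definite Hessian, and its proof uses a second-order sufficient condition.

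Guarantees for related methods fall into three groups. The first concerns stationary points or local behavior. Examples are the generalized power method (Journée et al., 2010; see Solari, 2026, for convergence of the iterates in sparse principal component analysis) and iterations for penetration depth and adversarial perturbations (Gao, 2023; Zhang et al., 2019).

The second group reaches the global solution, but for quadratic data. It includes the randomly started power method (Kuczyński and Woźniakowski, 1992), the double-start methods of Beck and Vaisbourd (2018) for the trust region subproblem, and the rates of Carmon and Duchi (2020). These analyses follow the component of the iterate along an extreme eigenvector.

The third group uses other structure. Polyak (2001) found hidden convexity in smooth problems over small balls. When a region is given explicitly as a convex set thickened by a known margin, shallow distances reduce to convex projections (van den Bergen, 2003). Wang et al. (2026) obtain fast convergence on the sphere from a gradient alignment condition, which they verify for several learning problems.

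In this paper, a guarantee of the second kind is proved for the boundary search without quadratic structure or convexity. The idea of following one linear component is taken from the quadratic analyses. The new ingredient is that inscribed balls can replace the eigenvector. They yield an alignment inequality that ties the growth of this component to the global optimality gap.

For a compact convex region the result takes a simple form. Suppose that the nearest boundary point is unique for all nominal designs in some open half-space. Then, for each of these designs, one of any two opposite starts converges linearly to that point. The search does not need to know the half-space. I know of no earlier result of this kind for nonquadratic regions.

Section 2 fixes the setting. Section 3 introduces cores and derives a sufficient condition for global optimality. The main result, Theorem 4.1, is proved in Section 4. Section 5 discusses its use in design centering and bounds the cost inside a core from both sides. Examples showing sharpness are given in Section 6.

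## 2. Normed distances and constraint regions

Let the circuit parameters have a positive definite covariance matrix $C$. The substitution $x\mapsto C^{-1/2}x$ turns the norm $\sqrt{x^TC^{-1}x}$ into the Euclidean norm $|x|$. It also turns Hassan's search direction $C\nabla f/\sqrt{\nabla f^TC\nabla f}$ into the unit normal. These coordinates are used throughout, with $n\ge2$, and $B(c,\rho)$ denotes a closed ball.

The specifications are treated one at a time. Let $K=\{x:f(x)\le0\}\neq\mathbb R^n$ be the closed region of one specification, and let the nominal design $y$ be an interior point. The normed distance is

$$\beta=\min\{|x-y|:x\in\partial K\}. \tag{1}$$

The following *exterior ball condition* is assumed throughout. There is $\ell\in(0,\infty]$ such that every $x\in\partial K$ has a unit vector $u$, called a normal, with

$$\langle u,x'-x\rangle\le \frac{|x'-x|^2}{2\ell}\qquad\text{for all }x'\in K. \tag{2}$$

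For finite $\ell$, this says that the interior of $B(x+\ell u,\ell)$ misses $K$. Every convex region satisfies (2) with $\ell=\infty$. If $\nabla f$ is $L$-Lipschitz and $|\nabla f|\ge m>0$ on $\partial K$, then (2) holds with $u=\nabla f/|\nabla f|$ and $\ell=m/L$.

If a boundary point $x$ belongs to a ball $B(c,\rho)\subset K$, then either $\rho=0$ or this ball is tangent to the exterior ball. In both cases

$$c=x-\rho u. \tag{3}$$

For a boundary point $x$ with normal $u$, write

$$r=|x-y|,\qquad d=(x-y)/r,\qquad h=\langle x-y,u\rangle\le r.$$

The point is *stationary* if $u=d$. Applying (3) to $B(y,\beta)$ shows that every solution of (1) is stationary.

## 3. Mathematical basis for the global solution

A closed convex set $M$ is called a *core* of $K$ if every boundary point belongs to a ball $B(c,\rho)\subset K$ with $c\in M$ and $\rho\ge0$. The *medial axis* of $K$ is the set of interior nominal designs for which (1) has more than one solution.

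**Proposition 3.1.** *Each of the following sets is a core.*

*(i) The closed convex hull of the medial axis, if $K$ is compact and is the closure of its interior.*

*(ii) The closed convex hull of $T(K)$, where $T(x)=x-\nabla f(x)/L$, if $f$ is differentiable, $L>0$, and $\frac L2|x|^2-f(x)$ is convex.*

*(iii) The closed convex set $M$, if $K=M+B(0,\rho)$.*

**Proof:** (i) The centre $c$ of a maximal inscribed ball lies in the closure of the medial axis. This is classical (Matheron, 1988), and the argument is short. Otherwise the distance $\delta$ to $\partial K$ is continuously differentiable near $c$, with unit gradient (Federer, 1959, Theorem 4.8). Peano's theorem gives a gradient curve with $c(0)=c$, $\delta(c(t))=\delta(c)+t$ and $|c(t)-c|\le t$. The inscribed ball $B(c(t),\delta(c)+t)$ then strictly contains the maximal one, a contradiction.

By compactness, every interior point lies in a maximal ball. Approximating a boundary point by interior points and taking a convergent subsequence of their balls proves (i).

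(ii) For $x\in\partial K$ and any $x'$,

$$f(x')\le\langle\nabla f(x),x'-x\rangle+\frac L2|x'-x|^2=\frac L2\Big(|x'-T(x)|^2-\frac{|\nabla f(x)|^2}{L^2}\Big).$$

Thus $B(T(x),|\nabla f(x)|/L)$ lies in $K$ and contains $x$. Part (iii) is immediate. □

If $y$ is not interior to a core $M$, separation gives a unit vector $w$ with $\langle c-y,w\rangle\le-\operatorname{dist}(y,M)$ for all $c\in M$. Only the following consequence will be used. Here $w$ is a unit vector, $D\ge0$, $R>0$, and $s=\langle d,w\rangle$.

**Condition (A).** *Every boundary point with $r\le R$ and $s\ge0$ belongs to a ball $B(c,\rho)\subset K$ whose centre satisfies $\langle c-y,w\rangle\le-D$.*

Thus (A) holds for every $R$, with $D=\operatorname{dist}(y,M)$, whenever $y\notin\operatorname{int}M$.

**Proposition 3.2.** *Assume (A). Let $x\in\partial K$ have normal $u$ and satisfy $r\le R$, $s\ge0$ and $rs+D>0$.*

*(i) Then $\langle u,w\rangle>0$, and*

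$$(r^2-\beta^2)\langle u,w\rangle\ge2(h-\beta)(rs+D). \tag{4}$$

*(ii) If $x$ is stationary, then it solves (1), and $B(y-Du,\beta+D)\subset K$. If also $D>0$, the solution is unique, and*

$$|x'-x|^2\le(1+\beta/D)\big(|x'-y|^2-\beta^2\big)\qquad\text{for all }x'\in\partial K. \tag{5}$$

**Proof:** Take $y=0$, and let $B(c,\rho)$ be the ball given by (A). By (3),

$$\rho\langle u,w\rangle\ge rs+D>0. \tag{6}$$

Hence $\rho>0$ and $\langle u,w\rangle>0$. Inequality (4) is trivial if $h\le\beta$. For $h>\beta$, it follows from (6) and

$$2\rho(h-\beta)\le r^2-\beta^2. \tag{7}$$

If $\rho\le\beta$, the left side of (7) is at most $2\beta(r-\beta)\le r^2-\beta^2$. Suppose that $\rho>\beta$. A solution of (1) has norm $\beta$ and is not interior to $B(c,\rho)$, so $|c|\ge\rho-\beta$. Squaring and using $|c|^2=r^2-2\rho h+\rho^2$ gives (7).

Now let $u=d$. Then $s=\langle u,w\rangle\in(0,1]$, and (6) gives $\rho\ge r+D$. Balls tangent at $x$ from the same side are nested, so

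$$B(0,r)\subset B(-Du,r+D)\subset K.$$

Therefore $r=\beta$. Any boundary point $x'$ satisfies $|x'+Du|\ge\beta+D$, which means that

$$2D\big(\beta-\langle x',u\rangle\big)\le|x'|^2-\beta^2.$$

Inequality (5), and with it uniqueness, follows from the identity

$$|x'-x|^2=|x'|^2-\beta^2+2\beta\big(\beta-\langle x',u\rangle\big). \tag{8}$$

This completes the proof. □

The following remarks describe the scope of (A).

(i) Let $f$ be quadratic, possibly indefinite, and let its Hessian $H$ have largest eigenvalue $\lambda>0$ with unit eigenvector $v$. For $L=\lambda$, the function $\langle T(x),v\rangle$ is constant. The core therefore lies in a hyperplane. Condition (A) holds for *every* nominal design, with $D>0$ off that hyperplane.

(ii) Suppose instead that $\|\nabla^2f-H\|\le\delta$ everywhere and that $K$ is bounded. For $L=\lambda+\delta$, the gradient of $\langle T(x),v\rangle$ has norm at most $2\delta/L$. Hence (A) holds with $D>0$ outside a slab of width $2\delta\operatorname{diam}(K)/L$.

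(iii) Let $K$ be compact and convex, with a $C^2$ boundary whose principal curvatures are at most $1/\rho$. Blaschke's rolling theorem (Brooks and Strantzen, 1989) gives $K=M+B(0,\rho)$ with $M$ compact and convex. If $\beta\le\rho$, then $y\notin\operatorname{int}M$ and $\operatorname{dist}(y,M)\ge\rho-\beta$. So (A) holds with $D=\rho-\beta$.

## 4. Convergence of the search technique

From a boundary point $x_k$ with normal $u_k$, Hassan's technique moves to $x_k+\gamma_ku_k$, where $\gamma_k>0$. It then searches in the direction $y-x_k$ until it meets $K$. If $\mu_k$ is the line search step and $t_k=1-\mu_k$, the new point is

$$x_{k+1}=y+\gamma_ku_k+t_k(x_k-y)\in\partial K. \tag{9}$$

When a single iteration is discussed, the index is dropped and new values carry a superscript $+$. An iteration is called *admissible* if

$$h>0\quad\text{and}\quad 0\le t\le1-\gamma/h, \tag{10}$$

or if

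$$\frac\gamma r\le t\le1-\frac{\gamma(3r-h)}{2r^2}. \tag{11}$$

Both tests use only computed quantities. A *run* is a sequence of admissible iterations.

**Lemma 4.1.** *The line search succeeds and the iteration is admissible if $K$ is convex and $\gamma\le\beta$. For general $K$, the same holds if $\gamma\le\frac12\min(\beta,\ell)$.*

**Proof:** Put $p(t)=y+\gamma u+t(x-y)$. In both cases $p(0)\in K$. If $K$ is convex, then $h\ge\beta$, and $p(t)\in K$ forces $\gamma+th\le h$. The largest such $t$ gives a boundary point and satisfies (10).

In the second case $\ell$ may be taken finite. Let $\omega=h/r\in[-1,1]$, and let $t_0$ be the upper bound in (11). Then $t_0\ge1-2\gamma/r\ge0$. The vector $v=p(t_0)-x=\gamma\big(u-\frac{3-\omega}2d\big)$ satisfies

$$\langle u,v\rangle=\frac\gamma2(1-\omega)(2-\omega),\qquad |v|^2=\frac{\gamma^2}4(1-\omega)(13-5\omega).$$

Since $13-5\omega\le8(2-\omega)$, it follows that $|v|^2\le4\gamma\langle u,v\rangle\le2\ell\langle u,v\rangle$. Thus $p(t_0)$ lies in the exterior ball. The point $p(1)$ lies in its interior, so $p(t)\notin K$ for $t_0<t\le1$. The search therefore ends at a boundary point with $0\le t\le t_0$. Finally, $2\gamma\le\beta\le r^+\le\gamma+tr$ gives the lower bound in (11). □

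The numbers $\beta$ and $\ell$ need not be known. Start with any $\gamma_0>0$, halve it whenever the search fails to return an admissible point, and keep the reduced value. By Lemma 4.1, all steps are at least $\min(\gamma_0,\beta/4,\ell/4)$. The total number of halvings is logarithmic in the ratio of $\gamma_0$ to this bound.

**Lemma 4.2.** *For an admissible iteration put $\tau=\gamma/(\gamma+tr)$. Then $\gamma/r\le\tau\le1$, and*

$$r^+\le r-\frac\gamma4|d-u|^2. \tag{12}$$

*If the gap $e=r-\beta$ is positive and $\eta=\max(h-\beta,0)/e\in[0,1]$, then*

$$(e^+/e)^4\le1-\tau+\tau\eta. \tag{13}$$

**Proof:** Let $S=\gamma+tr$, so that $r^+\le S$. Either test gives

$$S\le r-\frac\gamma2\Big(1-\frac hr\Big). \tag{14}$$

For (10), this uses $r/h-1\ge1-h/r$. Since $|d-u|^2=2(1-h/r)$, inequality (12) and the bounds on $\tau$ follow.

Under (10), substitute $\gamma=\tau S$ and $t=(1-\tau)S/r$ into $\gamma+th\le h$. Comparing harmonic and arithmetic means gives

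$$S\le\Big(\frac\tau h+\frac{1-\tau}r\Big)^{-1}\le\tau h+(1-\tau)r.$$

Hence $e^+/e\le1-\tau+\tau\eta\le1$, which implies (13).

Under (11), $\tau\le\frac12$, so $z=\tau(1-\eta)\in[0,\frac12]$. As $r-h\ge(1-\eta)e$, inequality (14) yields $S(1+ze/(2r))\le r$. Consequently

$$r-S\ge\frac{ze/2}{1+ze/(2r)}\ge\frac25ze,$$

and $e^+/e\le1-2z/5$. The inequality $(1-2z/5)^4\le1-z$ holds at $z=0$ and at $z=\frac12$, and hence between them by convexity. This proves (13). □

Summing (12) shows that, with steps bounded below, every cluster point of every run is stationary. This does not require (A). Under (A), the global value is reached.

**Theorem 4.1.** *Let $K$ satisfy (2) and (A). Consider a run with $r_1\le R$ and all steps $\gamma_k\ge\gamma>0$. Suppose that $s_1>0$, or that $s_1=0$ and $D>0$.*

*(i) For $0<\varepsilon\le R$, one has $\beta\le r_{k+1}\le\beta+\varepsilon$ as soon as*

$$k\ge\frac{3R(R+2D)}{\gamma(\varepsilon+2D)}\left(8\ln\frac R\varepsilon+\ln\frac{R+2D}{Rs_1+2D}\right). \tag{15}$$

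*(ii) If $D>0$, problem (1) has a unique solution $x^*$. The run converges to it linearly, and*

$$|x_k-x^*|^2\le(1+\beta/D)(r_k^2-\beta^2).$$

*(iii) If $D>0$ and $K$ is convex, then*

$$|x_{k+1}-x^*|\le\Big(1-\frac{\gamma D}{\beta(\beta+D)}+o(1)\Big)|x_k-x^*|. \tag{16}$$

**Proof:** Take $y=0$. By (12), $r_k$ is nonincreasing. With $S=\gamma_k+tr$, the iteration reads $x^+=S((1-\tau)d+\tau u)$, and $r^+\le S$. Whenever Proposition 3.2 applies at $x$, it gives $\langle u,w\rangle>0$, and so

$$s^+\ge(1-\tau)s+\tau\langle u,w\rangle>0. \tag{17}$$

By induction, that proposition applies at every iterate.

(i) The component $s$ may decrease along the run. The proof shows that any such loss is offset by a decrease of the gap. Once the gap is zero it stays zero, so let $e>0$. By (4) and $r+\beta\le2R$,

$$\langle u,w\rangle\ge\eta\,\frac{2(rs+D)}{r+\beta}=\eta\Big(s+\frac{es+2D}{r+\beta}\Big)\ge\eta\Big(s+\frac{es+2D}{2R}\Big). \tag{18}$$

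Define

$$\sigma=Rs+2D>0,\qquad \alpha=\frac{e+2D}{2(R+2D)}\le\frac12.$$

The identity

$$(es+2D)(R+2D)-(e+2D)(Rs+2D)=2D(R-e)(1-s)\ge0$$

shows that $es+2D\ge2\alpha\sigma$. Since $\eta\le1$, inequality (18) gives $R\langle u,w\rangle+2D\ge\eta(1+\alpha)\sigma$. Together with (17), this yields

$$\sigma^+/\sigma\ge1-\tau+\tau\eta(1+\alpha). \tag{19}$$

Next, for $0\le\eta\le1$,

$$(1+\tau\alpha)(1-\tau+\tau\eta)^2\le1-\tau+\tau\eta(1+\alpha). \tag{20}$$

Indeed, the left side is convex in $\eta$ and the right side is affine. They agree at $\eta=1$, and the inequality at $\eta=0$ follows from $(1+\tau\alpha)(1-\tau)\le1$.

Combining (13), (19) and (20), the quantity $V=e^8/\sigma$ satisfies

$$V^+\le\frac V{1+\tau\alpha}\le V\exp(-2\tau\alpha/3), \tag{21}$$

where the last step uses $\tau\alpha\le\frac12$.

Suppose that $e_{k+1}>\varepsilon$. Each of the first $k$ iterations then has

$$\tau\alpha\ge\frac{\gamma(\varepsilon+2D)}{2R(R+2D)}.$$

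Since $\sigma\le R+2D$ and $e_1\le R$, it follows from (21) that

$$\frac{\varepsilon^8}{R+2D}<V_{k+1}\le\frac{R^8}{Rs_1+2D}\exp\Big(-\frac{k\gamma(\varepsilon+2D)}{3R(R+2D)}\Big).$$

This contradicts (15).

(ii) By (i), any cluster point $x^*$ solves (1). It is therefore stationary, and it has $s\ge0$. Proposition 3.2(ii) gives uniqueness and the stated inequality. The gap decays geometrically by (21), because $\alpha\ge D/(R+2D)$.

(iii) By (3), the only normal at $x^*$ is $u^*=x^*/\beta$. Limits of normals are normals, so $u_k\to u^*$ and $h_k\to\beta$. Put $s^*=\langle u^*,w\rangle$, which is positive by Proposition 3.2(i). By (6), the inscribed balls at $x_k$ have radii with

$$\liminf\rho_k\ge\beta+D/s^*\ge\beta+D.$$

Fix $\rho\in(\beta,\beta+D)$. For large $k$, both $B(x_k-\rho u_k,\rho)$ and $B(x^*-\rho u^*,\rho)$ lie in $K$. Each lies in the supporting half-space at the other point, so

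$$\rho(1-\langle u_k,u^*\rangle)\le\langle x^*-x_k,u^*\rangle,\qquad \rho(1-\langle u_k,u^*\rangle)\le\langle x_k-x^*,u_k\rangle.$$

Adding these and applying the Cauchy–Schwarz inequality gives $|u_k-u^*|\le|x_k-x^*|/\rho$.

Let $\pi$ be the orthogonal projection onto $(u^*)^\perp$. Convexity and admissibility give $0\le t_k\le1-\gamma_k/h_k$. Projecting (9), one obtains

$$|\pi x_{k+1}|\le\Big(1-\gamma_k\Big(\frac1{h_k}-\frac1\rho\Big)\Big)|x_k-x^*|.$$

By convexity and (8),

$$0\le\beta-\langle x_{k+1},u^*\rangle\le\frac{|x_{k+1}-x^*|^2}{2\beta}.$$

Hence $|x_{k+1}-x^*|\le(1+o(1))|\pi x_{k+1}|$. Since $\gamma_k\ge\gamma$ and $h_k\to\beta<\rho$, letting $\rho\uparrow\beta+D$ proves (16). □

**Corollary 4.1.** *Assume (2) and (A) with $D>0$. Start two runs, with steps at least $\gamma$, at boundary points that lie in opposite directions from $y$ and within distance $R$. At least one run converges linearly to the global solution. The smaller of the two distances is at most $\beta+\varepsilon$ once (15) holds with $s_1=0$.*

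*If $y$ lies outside the core of Proposition 3.1(ii), one run suffices, started at a boundary point on the ray from $y$ along $\nabla f(y)$. This is the start proposed by Hassan (2003).*

**Proof:** One of two opposite directions has $s_1\ge0$, and both runs have $r_k\ge\beta$. For the second statement, take $w$ and $D>0$ from that core. It contains $T(y)$, so $\langle\nabla f(y),w\rangle\ge LD>0$. □

Hassan's proposition is a special case for his prescribed step $\gamma=\theta h_1$, $0<\theta<1$, which is less than $\beta$ for starts near the solution. To see this, take $y=0$, and let $f$ be quadratic with a positive definite Hessian of largest eigenvalue $L$. His second-order condition at a fixed point $x_f=r_fu_f$ is $Lr_f<|\nabla f(x_f)|$. It says that $T(x_f)$ is a negative multiple of $u_f$.

The set $T(K)$ is compact and convex, and $T$ is the gradient of the convex function $\varphi=\frac12|x|^2-f/L$. If $T(p)=0$ for some $p\in K$, then

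$$\tfrac12|p|^2\le\varphi(p)\le\varphi(x_f)=\tfrac12r_f^2,$$

while monotonicity of $T$ gives $\langle p,u_f\rangle\ge r_f$. This forces $p=x_f$, contradicting $T(x_f)\ne0$. So $D>0$. Moreover, $\langle T(x_f),w\rangle<0$ places $x_f$ in the open hemisphere $s>0$, and it is the solution by Proposition 3.2. If $f$ is quadratic only near $x_f$, the argument applies to that quadratic, since (5) and (12) keep nearby runs near $x_f$.

## 5. Design centering and nominal designs inside a core

Design centering maximizes the smallest of the normed distances over $y$. Corollary 4.1 applies to each specification separately, so corners formed by different specifications do not affect its hypothesis.

In the setting of Proposition 3.1(ii), every iterate also supplies the computable bounds

$$\frac{|\nabla f(x_k)|}L-|T(x_k)-y|\le\beta\le r_k.$$

For $y$ outside that core, the lower bound tends to $\beta$ along a run covered by Theorem 4.1. This is because (6) gives $|\nabla f(x^*)|/L\ge\beta$.

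A centering procedure may move $y$ into a core. Say that $y$ has *depth at most* $\Delta$ in $M$ if $\operatorname{dist}(y,\mathbb R^n\setminus M)\le\Delta$. Given a tolerance $\varepsilon$, define a *trial* as follows. Draw a uniform unit vector $d$. For each sign, perform a run with nominal design $y\pm\varepsilon d/4$, started where the ray from that design in direction $\pm d$ first meets $\partial K$.

**Proposition 5.1.** *Let $K$ be compact, satisfy (2), and have diameter at most $R$. Let $0<\varepsilon\le\beta$, and let $y$ have depth at most $\Delta\le\varepsilon/8$ in a core. Perform a trial with steps at least $\gamma$ and at least*

$$\frac{6R^2}{\gamma\varepsilon}\Big(8\ln\frac{2R}\varepsilon+\ln(2\sqrt n)\Big)$$

*iterations per run. With probability at least $\frac16\exp(-64n\Delta^2/\varepsilon^2)$, one of the two final points $x$ satisfies $|x-y|\le\beta+\varepsilon$.*

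**Proof:** A supporting or separating hyperplane gives a unit vector $w$ with $\langle c-y,w\rangle\le\Delta$ on the core. Put

$$\kappa=\max\Big(\frac{4\Delta}\varepsilon,\frac1{2\sqrt n}\Big)\le\frac12.$$

If $|\langle d,w\rangle|\ge\kappa$, one of the shifted designs satisfies (A) with $D=0$, and its run has $s_1\ge\kappa$. Apply Theorem 4.1(i) with tolerance $\varepsilon/2$. The shift changes both the normed distance and the distance to the final point by at most $\varepsilon/4$. Thus $|x-y|\le\beta+\varepsilon$.

Write $d=G/|G|$ with $G$ standard Gaussian. Let $G_1$ be its component along $w$ and $G'$ the orthogonal part. The event $|\langle d,w\rangle|\ge\kappa$ occurs if $|G'|^2\le3n$ and $G_1^2\ge4n\kappa^2$. These two events are independent, and the first has probability at least $2/3$ by Markov's inequality. For the second, $(a+z)^2\le2a^2+2z^2$ gives

$$\Pr(|G_1|\ge a)=\sqrt{\frac2\pi}\int_0^\infty\exp\Big(-\frac{(a+z)^2}2\Big)dz\ge\frac{\exp(-a^2)}{\sqrt2}.$$

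The claim follows from $4n\kappa^2\le1+64n\Delta^2/\varepsilon^2$. □

The exponent cannot be improved by more than a constant factor. The proof adapts the standard hidden-cap argument for radii of convex bodies (see Brieden et al., 2001). A *query* may return either the restriction of $f$ to an arbitrarily small neighborhood of a chosen point, or the intersection of a chosen line with $K$.

**Proposition 5.2.** *Let $0<\Delta\le\varepsilon\le1$. For every randomized method making at most $N$ queries, there is a convex $f$ with Lipschitz gradient such that:*

*(i) $K=M+B(0,1)$ has diameter at most 8, the design $y=0$ has depth $\Delta$ in the core $M$, and $\beta=1+\Delta$;*

*(ii) the method returns a boundary point of norm at most $\beta+\varepsilon$ with probability at most $(2N+1)\exp(-n\Delta^2/(18\varepsilon^2))$.*

**Proof:** Let $M_0=B(0,3\varepsilon)$. For a unit vector $a$, let $M_a=M_0\cap\{x:\langle a,x\rangle\le\Delta\}$. Put $f_a=\operatorname{dist}(\cdot,M_a)^2-1$, with region $K_a$, and define $f_0$ and $K_0$ likewise. Each $f_a$ is convex, has a Lipschitz gradient, and satisfies (i).

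Call a point $z\ne0$ *revealing* if $\langle a,z\rangle\ge\Delta|z|/(3\varepsilon)$. If $z$ is not revealing, its projection $p$ onto $M_0$ satisfies $\langle a,p\rangle<\Delta$. Then $f_a=f_0$ near $z$. Also, $K_a$ is a convex subset of $K_0$. So a line has the same intersection with both regions unless an endpoint of its chord in $K_0$ is revealing.

Fix the random choices of the method and run it on $f_0$. Its query points, chord endpoints and output are at most $2N+1$ points, all independent of $a$. If none is revealing, the method behaves identically on $f_a$. Its output, if it lies on $\partial K_a$, then has norm $1+3\varepsilon>\beta+\varepsilon$.

For a fixed unit vector $v$, a uniform unit vector $a$ and $0\le\kappa<1$, one has $\Pr(\langle a,v\rangle\ge\kappa)\le\exp(-n\kappa^2/2)$ (Ball, 1997, Lemma 2.2). A union bound with $\kappa=\Delta/(3\varepsilon)$, averaged over the random choices, gives (ii) for some $a$. □

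Taking $\varepsilon=\Delta$ shows that the hypothesis $\beta\le\rho$ in Remark (iii) of Section 3 is an exact threshold for regions $M+B(0,\rho)$. When it holds, the cost of a fixed accuracy grows at most logarithmically with $n$. When $\beta/\rho$ may exceed 1 by any fixed amount, every method needs exponentially many queries for some fixed accuracy.

## 6. Examples

In each example $y=0$, the region is convex, and the step $\gamma$ is constant. Coordinates are denoted by $\xi_i$.

### 6.1. The set of starts

Let $0<D<1$, and take any number of distinct unit vectors $v_1,\dots,v_m$ with $\langle v_i,w\rangle<-D$. Put

$$M=\{x:|x|\le2,\ \langle x,w\rangle\le-D,\ \langle x,v_i\rangle\le1\text{ for all }i\},\qquad K=M+B(0,1).$$

Condition (A) holds and $\beta=1-D$. Near $2v_i$ the boundary is the hyperplane $\langle x,v_i\rangle=2$. So each $2v_i$ is a strict local minimizer that is not global. Bound (15) does not depend on their number.

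Next let $K=\{|\xi_n+D|\le\beta+D\}$ with $D>0$, and let $\gamma\le\beta$. The middle hyperplane is a core, and $w$ is the last coordinate vector. Every start with $s_1<0$ lies on the far face, and the run stays there. The hemisphere in Theorem 4.1 therefore cannot be enlarged.

### 6.2. The step range

In the plane, let $M=\{(\xi_1,-D):\xi_1\ge0\}$ and $K=M+B(0,\beta+D)$. Condition (A) holds with $w=(0,1)$. From the start $(m,\beta)$ with $m>0$, the search line consists of the points $(tm,\gamma+t\beta)$. Membership in $K$ requires

$$t\le1-\gamma/\beta\qquad\text{and}\qquad tm\ge-\beta-D.$$

For any $\gamma>\beta$, these are incompatible when $m$ is large. The range $\gamma\le\beta$ for convex regions is thus sharp.

### 6.3. The rate

For $K=B(-Dw,\beta+D)$ with $D>0$ and $\gamma\le\beta$, each iteration multiplies the component of $x_k$ orthogonal to $w$ by $t_k+\gamma/(\beta+D)$. Since $t_k\to1-\gamma/\beta$, the factor in (16) is attained.

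For $D=0$, take $K=\{\xi_1^2+\xi_2^2/(1+4\varepsilon)^2\le1\}$ and $w=(1,0)$, with $\gamma\le1$ and $\varepsilon$ small. An iteration multiplies $\xi_1$ by $t+b$ and $\xi_2$ by $t+b(1+4\varepsilon)^{-2}$, where $0<b\le2\gamma$ and $t+b\ge r^+/r\ge\frac12$. The ratio $|\xi_2/\xi_1|$ is therefore multiplied by at least $1-32\gamma\varepsilon$. While this ratio is at least 1, the gap is at least $2\varepsilon-O(\varepsilon^2)>\varepsilon$.

A start with $0<s_1\le\frac12$ thus needs at least a constant times $(\gamma\varepsilon)^{-1}\ln(1/s_1)$ iterations. This matches (15) apart from the term $\ln(R/\varepsilon)$.

## 7. Conclusions

Under the exterior ball condition, and with admissible steps bounded below, the boundary search finds the global normed distance from a hemisphere of starts whenever the nominal design lies outside a core. The convergence is linear, the bound is explicit and dimension-free, and the constraint need not be quadratic or convex. Just inside a core, random restarts attain the best possible exponent in the cost, up to a constant factor.

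The analysis assumes exact normals and line searches. The rate is sharp for this iteration in the sense of Section 6.3, but it is not claimed to be optimal among all methods. For quadratic problems, Krylov methods are faster (Carmon and Duchi, 2020). Whether a similar acceleration is possible under Condition (A) alone is left open.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\beta$ | Normed distance |
| $\gamma$ | Step along the normal, or a lower bound on the steps |
| $\ell,\ \rho$ | Radii of exterior and inscribed balls |
| $M$ | Core of the region $K$ |
| $D,\ \Delta$ | Clearance of the nominal design from a core, and its depth inside one |
| $w$ | Pole of the hemisphere of starts |
| $s$ | Cosine of the angle between $x-y$ and $w$ |
| $e$ | Optimality gap $r-\beta$ |
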